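\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\BL}{d_{\mathrm{BL}}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\bf Nonparametric Inference via the Transposed Metric Distribution Function in Separable Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the real line, the distribution function identifies every law, and the tests built on it have tabulated critical values. The metric distribution function (MDF) carries this approach to metric spaces, but it can fail to identify the law, and its tests have null distributions that depend on the data. We show that identification is restored by also reading the MDF with its two arguments exchanged. The MDF and its transpose together determine every Borel probability measure on every separable metric space, with a stability bound that is linear in a covering number. The empirical transpose has Glivenko--Cantelli and Donsker properties in integrated norms, with no entropy or continuity condition. We also prove a sharp Gaussian inequality: the upper $\alpha$-quantile of a nonnegative Gaussian quadratic form is Schur-convex in the eigenvalues, in all dimensions, if and only if $\alpha\le e^{-2}\approx0.135$. Together these results give homogeneity and mutual independence tests that use only comparisons of distances and are consistent against all alternatives on all separable metric spaces. At every level below $e^{-2}$, the classical univariate critical values are asymptotically valid for them, though possibly conservative, uniformly over spaces and laws. For the homogeneity test the group proportions are assumed to be bounded below.
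\end{abstract}

\section{Introduction}\label{sec:intro}

Networks, shapes, covariance matrices, curves and densities are now routinely treated as single observations, and a distance is often the only structure they have in common. Wang et al.\ (2024) proposed to base inference for such data on the metric distribution function (MDF) $F_\mu(u,v)$, the $\mu$-mass of the closed ball with center $u$ and radius $d(u,v)$. Their aim was to rebuild the chain of results behind classical nonparametric statistics. Limit theorems lead from the sample to the distribution function, a correspondence theorem leads from there to the law, and tests of Cram\'er--von Mises and Hoeffding type follow.

The main obstacle is the correspondence theorem. Wang et al.\ (2024) assume that the metric is directionally limited. Dubey et al.\ (2024) assume that a power of it has strong negative type in the sense of Lyons (2013), and Chen and Dubey (2024) assume that the measures are locally doubling. Some condition is needed, because Davies (1971) constructed two different probability measures on a compact metric space that agree on all closed balls; see van Delft (2026) for a recent study of this phenomenon. One can avoid it by leaving the MDF behind, for example by embedding the space in a Hilbert space and choosing a characteristic kernel. The procedure then depends on these choices.

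We show that no further structure is needed. Regard $F_\mu(X_i,X_j)$ as a matrix whose rows are indexed by the centers. The existing methods study the observations within each row. We study them within each \emph{column}: for fixed $v$, we consider the law of $F_\mu(X,v)$, the rank that a random observation gives to $v$ among its own neighbors. We call its distribution function the transposed MDF (TMDF). Theorem~\ref{thm:corr} states that the MDF and the TMDF together determine $\mu$ on every separable metric space, including that of Davies.

The reason is short. Once ties are broken, every row is uniformly distributed, so Fubini's theorem inverts the columns. This adapts an argument of Christensen (1970) for measures whose ball masses do not depend on the center. Columns of neighbor ranks have been used for other purposes. Their mean is the basis of the global ranks of Liu et al.\ (2022), and the related counts of reverse neighbors appear in Stone (1977) and in the study of hubs by Radovanovi\'c et al.\ (2010).

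The second obstacle is calibration. A rank test based on distances to one center is distribution-free (Heller and Heller, 2016). An average of many such statistics is not, and Wang et al.\ (2024) use permutations or an estimated spectrum. The limit of the average is a Gaussian quadratic form whose eigenvalues are majorized by the classical ones. One therefore needs to know how far into the tail one must go before majorization orders the probabilities.

This question goes back to Bock et al.\ (1987). Bakirov (1995) proved the ordering beyond twice the mean, and Roosta-Khorasani and Sz\'ekely (2015) extended it to gamma variables. The corresponding significance level tends to zero as the number of comparable eigenvalues grows. Sz\'ekely and Bakirov (2003) obtained the fixed level $0.215$ when the dominating form has rank one. In general the two distribution functions may cross several times (Yu, 2017), and Hallman (2024) asks where the ordered tail region begins. Theorem~\ref{thm:tail} locates it on the probability scale: the ordering holds at all levels up to $e^{-2}$, and no larger constant works. This covers the usual levels $1\%$, $5\%$ and $10\%$, for every spectrum.

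Section~\ref{sec:def} defines the TMDF. Section~\ref{sec:theory} states the correspondence theorems, the limit theorems and the Gaussian inequality. Section~\ref{sec:tests} develops the two tests, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the supplementary materials that follow it.

\section{TMDF and empirical TMDF}\label{sec:def}

\subsection{Notations}

Throughout, $(\M,d)$ is a separable metric space and a law is a Borel probability measure. Open and closed balls are written $B(u,r)$ and $\bar B(u,r)$, so the MDF is
\[
F_\mu(u,v)=\mu\{\bar B(u,d(u,v))\}.
\]
Let $\mathcal L$ be the class of $1$-Lipschitz functions with $|f|\le1/2$. The distance
$\BL(\mu,\nu)=\sup_{f\in\mathcal L}\int f\,d(\mu-\nu)$
metrizes weak convergence. For $0<\delta<1$, let $N_\mu(\delta)$ be the least number of Borel sets of diameter at most $\delta$ whose union has $\mu$-mass at least $1-\delta$. It is finite by separability.

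We break ties with a uniform mark. A marked point is $z=(v,\xi)\in\M\times[0,1]$, and $\tilde\rho$ denotes the product of a law $\rho$ with Lebesgue measure on $[0,1]$. We write $I\{\cdot\}$ for an indicator.

\subsection{TMDF and empirical TMDF}

For a reference law $\rho$, the rank of $z=(v,\xi)$ as seen from $x$ is
\[
R_\rho(x,z)=(1-\xi)\,\rho\{B(x,d(x,v))\}+\xi\,F_\rho(x,v).
\]
If spheres are $\rho$-null, this is simply $F_\rho(x,v)$. In general it is the randomized probability integral transform of the distance from $x$, so
\begin{equation}\label{eq:unif}
\tilde\rho\{z:R_\rho(x,z)\le t\}=t\qquad\text{for all }x\in\M,\ t\in[0,1].
\end{equation}

\begin{definition}
The TMDF of $\mu$ relative to $\rho$ is
\[
G_{\mu|\rho}(z,t)=\mu\{x:R_\rho(x,z)\le t\},\qquad t\in[0,1].
\]
The TMDF of $\mu$ is $G_\mu=G_{\mu|\mu}$. For a law $\mu$ on a product $\prod_{k=1}^K\M_k$ of separable metric spaces and reference laws $\boldsymbol\rho=(\rho_1,\dots,\rho_K)$ on the factors, the joint TMDF is
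\[
G_{\mu|\boldsymbol\rho}(z_1,\dots,z_K,t)=\mu\{\mathbf x:R_{\rho_k}(x_k,z_k)\le t\text{ for all }k\}.
\]
\end{definition}

Thus $G_\mu(z,t)$ is the proportion of the population that counts $v$ among its nearest fraction $t$ of neighbors. Like $F_\mu$, it is defined by $\mu$ and the metric alone, and it is unchanged by strictly increasing transformations of the metric. If $\mu_n$ is the empirical law of a sample, we call $G_{\mu_n}$ the empirical TMDF.

\section{Theoretical analysis of TMDF and empirical TMDF}\label{sec:theory}

\subsection{Reconstruction theorems of TMDF}

For two laws $\mu,\nu$, put $\rho=(\mu+\nu)/2$ and
\[
\mathcal D(\mu,\nu)=\int\sup_v|F_\mu(x,v)-F_\nu(x,v)|\,d\rho(x)
+\sup_t\int|G_\mu(z,t)-G_\nu(z,t)|\,d\tilde\rho(z).
\]

\begin{theorem}[Correspondence theorem]\label{thm:corr}
For any laws $\mu,\nu$ on a separable metric space and any $0<\delta<1$,
\begin{equation}\label{eq:stab}
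\BL(\mu,\nu)\le 6\delta+\frac{N_\rho(\delta)}{\delta}\,\mathcal D(\mu,\nu).
\end{equation}
In particular, $F_\mu=F_\nu$ and $G_\mu=G_\nu$ if and only if $\mu=\nu$.
\end{theorem}

Davies's two measures have the same function $F$. Theorem~\ref{thm:corr} says that they nevertheless give different laws to its tie-broken columns.

\begin{remark}
The linear dependence on $N_\rho(\delta)$ cannot be improved. Take $N$ points at mutual distance $1$, with $N$ even, and let $\mu$ and $\nu$ be uniform on complementary halves. Then $\BL(\mu,\nu)=1$ and $N_\rho(\delta)\le N$. Both $|F_\mu-F_\nu|$ and $|G_\mu-G_\nu|$ are at most $2/N$ everywhere, so $\mathcal D(\mu,\nu)\le4/N$.
\end{remark}

For a fixed reference, the TMDF is linear in $\mu$ and has an explicit inverse. The same formula holds on product spaces, with no condition on atoms or densities.

\begin{theorem}[Inversion and joint correspondence theorem]\label{thm:joint}
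Let $K\ge1$, and let $\mu$ be a law on $\prod_{k=1}^K\M_k$ whose $k$th marginal is carried by $\supp\rho_k$ for each $k$. For every bounded continuous $f$,
\[
\int f\,d\mu=\lim_{t\downarrow0}\ t^{-K}\int f(v_1,\dots,v_K)\,G_{\mu|\boldsymbol\rho}(z_1,\dots,z_K,t)\prod_{k=1}^K d\tilde\rho_k(z_k).
\]
Hence the joint TMDF determines $\mu$ among such laws. In particular, let $\boldsymbol\rho$ consist of the marginals $\mu_k$ of $\mu$. The coordinates are mutually independent if and only if $G_{\mu|\boldsymbol\rho}(z_1,\dots,z_K,t)=\prod_kG_{\mu_k}(z_k,t)$ almost everywhere, for every $t$.
\end{theorem}

\subsection{Main properties of empirical TMDF}

Let $X_1,\dots,X_n$, $n\ge2$, be independent with law $\mu$. In the next two theorems the space and the law are arbitrary, and the reference law is estimated from the same sample.

\begin{theorem}[Glivenko--Cantelli type property]\label{thm:gc}
For every $\varepsilon>0$,
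\[
P\Big(\sup_t\int|G_{\mu_n}(z,t)-G_\mu(z,t)|\,d\tilde\mu(z)>\varepsilon+\frac2n\Big)\le3e^{-n\varepsilon^2/9}.
\]
In particular, the supremum tends to zero almost surely.
\end{theorem}

Put $\kappa(x,y,z)=I\{d(x,y)<d(x,v)\}+\xi I\{d(x,y)=d(x,v)\}$ and
\[
\psi_y(z,t)=(t-R_\mu(y,z))_+-\int I\{R_\mu(x,z)<t\}\,\kappa(x,y,z)\,d\mu(x).
\]

\begin{theorem}[Donsker type property]\label{thm:clt}
The process
$\sqrt n\int_0^t\{G_{\mu_n}(z,s)-G_\mu(z,s)\}\,ds$
converges in distribution in $L^2(d\tilde\mu\,dt)$ to the centered Gaussian element with the covariance of $\psi_{X_1}$.
\end{theorem}

\subsection{A sharp comparison of Gaussian quadratic forms}

Let $Z_1,Z_2,\dots$ be independent standard normal variables. For a summable nonnegative sequence $\lambda$ and $0<\alpha<1$, write
\[
Q_\lambda=\sum_l\lambda_lZ_l^2,\qquad q_\alpha(\lambda)=\inf\{t:P(Q_\lambda>t)\le\alpha\}.
\]
We write $\lambda'\prec_w\lambda$ if, for every $m$, the sum of the $m$ largest terms of $\lambda'$ is at most that of $\lambda$. If the totals are also equal, $\lambda$ majorizes $\lambda'$.

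\begin{theorem}[Tail comparison]\label{thm:tail}
If $\lambda'\prec_w\lambda$ and $0<\alpha\le e^{-2}$, then $q_\alpha(\lambda')\le q_\alpha(\lambda)$. For each $\alpha\in(e^{-2},1)$ the inequality fails for $\lambda'=(1,1)$ and $\lambda=(1+\eta,1-\eta)$ with small $\eta>0$.
\end{theorem}

By Ky Fan's maximum principle, the sum of the $m$ largest eigenvalues is a convex function of a symmetric matrix. This gives the form in which the theorem applies to tests.

\begin{corollary}[Averaging preserves the level]\label{cor:avg}
Let $\mathbf Z$ be a standard Gaussian vector, and let $A$ be a convex combination of positive semidefinite matrices that all have the eigenvalues $\lambda$. Then $P(\mathbf Z^\top A\mathbf Z>q_\alpha(\lambda))\le\alpha$ for $0<\alpha\le e^{-2}$. The constant $e^{-2}$ is the best possible.
\end{corollary}

\section{TMDF based statistical methods}\label{sec:tests}

Both tests rank the distance matrix twice. Given $X_1,\dots,X_n\in\M$, attach independent uniform marks $\xi_1,\dots,\xi_n$.
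\begin{enumerate}
\item Let $R_{ij}$ be the rank of $d(X_i,X_j)$ within row $i$, with ties broken by $\xi_j$. Without ties, $R_{ij}=nF_{\mu_n}(X_i,X_j)$.
\item Let $C_{ij}$ be the rank of $R_{ij}$ within column $j$, with ties broken by $\xi_i$.
\end{enumerate}
Each column of $C$ is a ranking of the sample. We apply a classical rank statistic to each column and average. To write the result, put
\begin{equation}\label{eq:A}
h_i=\frac1n\Big(I\{C_{ij}\le c\}-\frac cn\Big)_{1\le j,c\le n}\in\mathbb R^{n^2},\qquad A_{ii'}=\langle h_i,h_{i'}\rangle .
\end{equation}

\subsection{Homogeneity test}

Pool $K\ge2$ independent samples from $\mu_1,\dots,\mu_K$, with index sets $I_k$ and sizes $n_k$. To test $H_0:\mu_1=\dots=\mu_K$, we use
\[
T^H_n=\frac1n\sum_{j=1}^n\Big[\sum_{k=1}^K\frac{n_k}n\sum_{c=1}^n\Big(\frac1{n_k}\sum_{i\in I_k}I\{C_{ij}\le c\}-\frac cn\Big)^2\Big]
=\sum_{k=1}^K\frac1{n_k}\sum_{i,i'\in I_k}A_{ii'} .
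\]
The bracket is the $K$-sample Cram\'er--von Mises statistic of Kiefer (1959) for column $j$. Its classical limit is $Q_{\beta^H}$, where $\beta^H$ lists each number $(\pi l)^{-2}$, $l\ge1$, exactly $K-1$ times. For $K=2$, $q_{0.05}(\beta^H)\approx0.461$. For fixed $K$, the statistic takes $O(n^2\log n)$ operations once the distances are known.

\begin{proposition}\label{prop:hom}
Fix $K\ge2$ and $p>0$, and suppose that $n_k\ge pn$ for all $k$.
\begin{enumerate}
\item[(a)] If $0<\alpha<e^{-2}$, then
\[
\limsup_{n\to\infty}\ \sup P\{T^H_n>q_\alpha(\beta^H)\}\le\alpha,
\]
where the supremum is over all separable metric spaces, all laws satisfying $H_0$ and all such group sizes.
\item[(b)] Suppose that $\BL(\mu_k,\mu_l)>\Delta>0$ for some $k,l$. Put $\delta=p\Delta/20$ and $N=\sum_{m=1}^K N_{\mu_m}(\delta)$. Then, for every $n$,
\[
P\{T^H_n\ge n\delta^6/N^3\}\ge1-2e^{-2n\delta^2}.
\]
In particular, the test is consistent against every alternative.
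\end{enumerate}
\end{proposition}

The required sample size is thus polynomial in $1/\Delta$ and a covering number, whatever the geometry. By contrast, the population homogeneity measure of Wang et al.\ (2024) is zero for Davies's pair.

\subsection{Mutual independence test}

Suppose that we observe $n$ independent copies of $(X^{(1)},\dots,X^{(K)})$, where $X^{(k)}$ has law $\mu_k$ on $\M_k$. Compute the matrix \eqref{eq:A} for each coordinate, with independent marks, and call it $A^{(k)}$. To test mutual independence, we use
\[
T^I_n=\frac1n\sum_{i,i'}\Big\{\prod_{k=1}^K(1+A^{(k)}_{ii'})-1\Big\}
=\sum_{|J|\ge2}n\Big\|\frac1n\sum_i\bigotimes_{k\in J}h_i^{(k)}\Big\|^2,
\]
where $J$ ranges over subsets of $\{1,\dots,K\}$. Singletons contribute nothing because $\sum_ih_i^{(k)}=0$.

For $K=2$, this averages a statistic of the type of Blum et al.\ (1961) over all pairs of columns. In general it averages the sum of the components of Deheuvels (1981). The classical limit is $Q_{\beta^I}$, where $\beta^I$ lists the numbers $\prod_{k\in J}(\pi l_k)^{-2}$ for all $|J|\ge2$ and all $(l_k)\in\{1,2,\dots\}^J$.

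\begin{proposition}\label{prop:ind}
Fix $K\ge2$.
\begin{enumerate}
\item[(a)] If $0<\alpha<e^{-2}$, then
\[
\limsup_{n\to\infty}\ \sup P\{T^I_n>q_\alpha(\beta^I)\}\le\alpha,
\]
where the supremum is over all separable metric spaces $\M_k$ and all product laws.
\item[(b)] If the coordinates are not mutually independent, there are a set $J$ with $|J|\ge2$, functions $f_k\in\mathcal L$ on $\M_k$ and a number $\Delta>0$ such that
\[
\Big|E\prod_{k\in J}\{f_k(X^{(k)})-Ef_k(X^{(k)})\}\Big|>\Delta .
\]
For any such choice and every $n$, with $\delta=\Delta/(13K)$,
\[
P\Big\{T^I_n\ge n\delta^2\prod_{k\in J}\frac{\delta^4}{N_{\mu_k}(\delta)^3}\Big\}\ge1-4Ke^{-2n\delta^2}.
\]
In particular, the test is consistent against every alternative.
\end{enumerate}
\end{proposition}

\section{Conclusion and Discussion}\label{sec:disc}

Ball masses alone do not identify a law on a general metric space, but the MDF read in both directions does. The resulting tests need no geometric assumption, no moment condition and no tuning parameter. Theorem~\ref{thm:tail} lets them use the classical tables. That theorem does not involve the metric, so Corollary~\ref{cor:avg} also applies to Gaussian quadratic statistics averaged over projections or sample splits.

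The results have three limitations. First, Theorems~\ref{thm:gc} and~\ref{thm:clt} integrate over the point $z$ and do not assert uniformity in it. Second, the tabulated critical values can be conservative, especially when the columns are weakly related. Permutation calibration remains available and is valid at every level and sample size. Third, the exponents in the two power bounds are not claimed to be optimal, and we have not studied finite-sample power numerically.

\bigskip
\begin{center}{\large\bf Supplementary materials}\end{center}

\subsection*{S1. Proofs of Theorems \ref{thm:corr} and \ref{thm:joint}}

Fix $t\in(0,1]$. By \eqref{eq:unif},
\[
P_tf(x)=\frac1t\int f(v)\,I\{R_\rho(x,z)\le t\}\,d\tilde\rho(z)
\]
defines a Markov kernel. Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int P_tf\,d\mu=\frac1t\int f(v)\,G_{\mu|\rho}(z,t)\,d\tilde\rho(z).
\end{equation}
If $d(x,v)>r$, then $R_\rho(x,z)\ge\rho\{\bar B(x,r)\}$. Since $\{z:R_\rho(x,z)=t\}$ is null,
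\begin{equation}\label{eq:local}
\rho\{\bar B(x,r)\}\ge t\quad\Longrightarrow\quad P_t(x,\bar B(x,r))=1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Use the product of the $K$ kernels associated with $\rho_1,\dots,\rho_K$, again denoted $P_t$. As in \eqref{eq:fubini}, the expression under the limit is $\int P_tf\,d\mu$. By \eqref{eq:local}, $P_tf\to f$ pointwise on $\prod_k\supp\rho_k$, so dominated convergence applies. The last assertion follows because $\prod_kG_{\mu_k}$ is the joint TMDF of $\bigotimes_k\mu_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Take $N=N_\rho(\delta)$ sets as in the definition of $N_\rho(\delta)$, and put $t=\delta/N$. Let $f\in\mathcal L$. If $x$ lies in one of these sets of mass at least $t$, then $|P_tf(x)-f(x)|\le\delta$ by \eqref{eq:local}. The remaining points have $\rho$-mass at most $\delta+Nt=2\delta$. Hence $\int|P_tf-f|\,d(\mu+\nu)\le6\delta$, and \eqref{eq:fubini} yields
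\begin{equation}\label{eq:lin}
\BL(\mu,\nu)\le6\delta+\frac1{2t}\,\|G_{\mu|\rho}(\cdot,t)-G_{\nu|\rho}(\cdot,t)\|_{L^1(\tilde\rho)} .
\end{equation}

It remains to change the reference. Put $D(x)=\sup_v|F_\mu(x,v)-F_\nu(x,v)|$. Every nonempty open or closed ball centered at $x$ is the union of a nondecreasing sequence of balls $\bar B(x,d(x,v))$. Therefore
\[
|R_\mu(x,z)-R_\rho(x,z)|=\tfrac12|R_\mu(x,z)-R_\nu(x,z)|\le D(x)/2 .
\]
The indicators of $\{R_\mu\le t\}$ and $\{R_\rho\le t\}$ can thus differ only where $|R_\rho-t|\le D(x)/2$. By \eqref{eq:unif},
\[
\|G_\mu(\cdot,t)-G_{\mu|\rho}(\cdot,t)\|_{L^1(\tilde\rho)}\le\int D\,d\mu,
\]
and likewise for $\nu$. The norm in \eqref{eq:lin} is therefore at most $2\mathcal D(\mu,\nu)$, which proves \eqref{eq:stab}. If $\mathcal D(\mu,\nu)=0$, let $\delta\downarrow0$.
\end{proof}

\subsection*{S2. Proofs of Theorems \ref{thm:gc} and \ref{thm:clt}}

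The Kolmogorov distance $U$ between a law on $\mathbb R$ and the empirical law of $m$ independent observations satisfies $P(\sqrt m\,U>s)\le2e^{-2s^2}$ (Massart, 1990). Integration gives $Ee^{mU^2}\le3$.

Put $D_i=\sup_z|R_{\mu_n}(X_i,z)-R_\mu(X_i,z)|$. Condition on $X_i$ and apply this bound to its distances from the other $n-1$ observations. We obtain
\begin{equation}\label{eq:Di}
D_i\le U_i+1/n,\qquad Ee^{nU_i^2}\le3,
\end{equation}
where $U_i$ is $(n-1)/n$ times the corresponding Kolmogorov distance.

\begin{proof}[Proof of Theorem~\ref{thm:gc}]
As in the preceding proof, \eqref{eq:unif} gives
\[
\int|G_{\mu_n}(z,t)-G_{\mu_n|\mu}(z,t)|\,d\tilde\mu(z)\le\frac2n\sum_iD_i .
\]
For each $z$, the variable $V(z)=\sup_t|G_{\mu_n|\mu}(z,t)-G_\mu(z,t)|$ is the Kolmogorov distance for the sample $R_\mu(X_i,z)$. The supremum in the theorem is thus at most $3Y+2/n$, where
\[
Y=\frac2{3n}\sum_iU_i+\frac13\int V\,d\tilde\mu .
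\]
Jensen's inequality gives $Ee^{nY^2}\le3$. Markov's inequality and the Borel--Cantelli lemma finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We have $\int_0^tG_{\mu_n}(z,s)\,ds=n^{-1}\sum_i(t-R_{\mu_n}(X_i,z))_+$. For real $r,r'$,
\[
|(t-r')_+-(t-r)_++(r'-r)I\{r<t\}|\le|r'-r|\,I\{|t-r|\le|r'-r|\}.
\]
Hence the integral equals
\[
\frac1n\sum_i(t-R_\mu(X_i,z))_+-\frac1{n^2}\sum_{i,l}b(X_i,X_l)
\]
plus a remainder, where $b(x,y)=I\{R_\mu(x,z)<t\}\{\kappa(x,y,z)-R_\mu(x,z)\}$. The remainder has $L^2$ norm at most $\sqrt2\,n^{-1}\sum_iD_i^{3/2}$, which is $O_P(n^{-3/4})$ by \eqref{eq:Di}.

The kernel $b(x,y)-\int b(x',y)\,d\mu(x')$ is bounded and centered in each argument, so its double average has mean squared norm $O(n^{-2})$. The process is therefore $n^{-1/2}\sum_i(\psi_{X_i}-E\psi_{X_i})+o_P(1)$. The central limit theorem in a separable Hilbert space applies.
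\end{proof}

\subsection*{S3. Proofs of Theorem \ref{thm:tail} and Corollary \ref{cor:avg}}

As in Sz\'ekely and Bakirov (2003) and Roosta-Khorasani and Sz\'ekely (2015), the problem reduces to locating the mode of an auxiliary density. The new step is a sharp bound on the tail probability at that mode. We prove it first when two weights are equal and the rest of the sum is replaced by a normal variable. We then remove these two simplifications in turn.

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. We use two published results.
\begin{enumerate}
\item[(E)] If $Y$ is a convex function of a standard Gaussian vector, then $\Phi^{-1}(P(Y\le y))$ is concave on the interval where it is finite. This is the inequality of Ehrhard (1983) applied to the sublevel sets.
\item[(K)] Let $f$ be the density of a finite sum of independent gamma variables plus an independent nondegenerate normal variable. Then $f^{(j)}$ changes sign exactly $j$ times, for each $j\ge0$. This is a special case of the bell-shape theorem for generalized gamma convolutions (Kwa\'snicki, 2020).
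\end{enumerate}

\begin{lemma}\label{lem:normal}
Let $S\sim N(m,\sigma^2)$, $\sigma>0$. If $E[(2S-S^2)e^{-S}I\{S>0\}]\ge0$, then $Ee^{-S_+}\ge e^{-2}$.
\end{lemma}

\begin{proof}
Put $y=m/\sigma-\sigma$, $M_j(y)=\int_0^\infty x^je^{yx-x^2/2}\,dx$ and $r=M_2/M_1$. Then
\[
M_j'=M_{j+1},\qquad M_1=1+yM_0,\qquad M_{j+1}=yM_j+jM_{j-1}\quad(j\ge1).
\]
Also $E[S^je^{-S}I\{S>0\}]=\sigma^j\phi(y+\sigma)M_j(y)$. The hypothesis therefore says that $\sigma\le2/r(y)$, and
\[
Ee^{-S_+}=\Psi(y,\sigma):=1-\Phi(y+\sigma)+\phi(y+\sigma)M_0(y).
\]
Since $\partial_\sigma\Psi=-\phi(y+\sigma)(M_1+\sigma M_0)<0$, it suffices to bound $\Psi_*(y)=\Psi(y,2/r(y))$ from below.

The recurrences give
\[
r'=2+yr-r^2=2-\frac{M_0M_2}{M_1^2},\qquad \frac{M_0}{M_1}=r-y=\frac{2-r'}r .
\]
Now $r'$ and $r''$ are the variance and third central moment of the density proportional to $xe^{yx-x^2/2}$ on $(0,\infty)$. Thus $r'>0$, and $r''$ is bounded for $y\le0$. The Cauchy--Schwarz inequality gives $r'<1$. Differentiating twice more,
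\[
r''=r(1-r')-\frac{r'(2-r')}r,\qquad r'''=2r'(1-r')+(y-2r)r'' .
\]
Let $\omega=M_1^2e^{-y^2/2}$, so that $\omega'/\omega=2r-y$. Then $(\omega r'')'=2\omega r'(1-r')>0$, and $\omega r''\to0$ as $y\to-\infty$. Hence $r''>0$. Consequently
\[
\frac{\Psi_*'(y)}{\phi(y+2/r)M_1}
=1-\Big(1+\frac{2(2-r')}{r^2}\Big)\Big(1-\frac{2r'}{r^2}\Big)=-\frac{4r''}{r^3}<0 .
\]
As $y\to\infty$, we have $r/y\to1$. With $\sigma=2/r$, it follows that
$\phi(y+\sigma)M_0(y)=e^{-\sigma y-\sigma^2/2}\Phi(y)\to e^{-2}$.
So $\Psi_*$ decreases to $e^{-2}$.
\end{proof}

Let $a_1,\dots,a_m>0$ with $m\ge2$, and let $Q=\sum_ka_kZ_k^2/2$. This is a sum of gamma variables with shape $1/2$ and scales $a_k$. Denote its density by $p$, and put $e_b(x)=b^{-1}e^{-x/b}I\{x>0\}$. Our auxiliary density is
\[
g=p*e_{a_1}*e_{a_2}.
\]
It belongs to the gamma sum with the same scales and with shapes $\gamma_1=\gamma_2=3/2$ and $\gamma_k=1/2$ for $k\ge3$.

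We record its regularity. Let $\gamma=\sum_k\gamma_k\ge3$, and let $\theta$ have the Dirichlet law with parameters $(\gamma_k)$. Then
\[
g(t)=\frac{t^{\gamma-1}}{\Gamma(\gamma)\prod_ka_k^{\gamma_k}}\,E\exp\Big(-t\sum_k\frac{\theta_k}{a_k}\Big),\qquad t>0,
\]
and a similar formula holds for $p$. So $p$ and $g$ are positive and jointly analytic in $t>0$ and the weights. Moreover $g\in C^1(\mathbb R)$ and $g'$ is Lipschitz.

Let $f$ be the convolution of $g$ with a centered normal density. By (K), $f$ is unimodal and $f'''$ has the sign pattern $+,-,+,-$. Since $f''$ vanishes at $\pm\infty$, the function $(-f'')_+$ is quasi-concave. Let the normal variance tend to zero. We find that $g$ is unimodal, with a unique mode $t_*>0$ by analyticity, and that
\begin{equation}\label{eq:interval}
\{t>0:-g''(t)>c\}\ \text{ is an interval for every }c>0 .
\end{equation}

\begin{lemma}\label{lem:equal}
If $a_1=a_2$, then $P(Q>t_*)\ge e^{-2}$.
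\end{lemma}

\begin{proof}
Rescale so that $a_1=a_2=1$, and put $Y=\sum_{k\ge3}a_kZ_k^2/2$. Then $Q-Y$ is standard exponential, and $g(t)=E\chi(t-Y)$ with $\chi(x)=x_+^2e^{-x}/2$. If $m=2$, then $t_*=2$ and equality holds.

Let $m\ge3$, and put $H(x)=P(Y\le t_*-x)$ for $x\ge0$. Then
\[
P(Q\le t_*)=\int_0^\infty H(x)e^{-x}\,dx=:\beta,\qquad
0=g'(t_*)=\int_0^\infty\Big(1-2x+\frac{x^2}2\Big)H(x)e^{-x}\,dx .
\]
We compare $H$ with a normal survival function by matching two moments. For each $\sigma>0$ there is a unique $m_\sigma$, continuous in $\sigma$, such that $H_\sigma(x)=\Phi((m_\sigma-x)/\sigma)$ satisfies $\int_0^\infty H_\sigma e^{-x}\,dx=\beta$. As $\sigma\to0$, $H_\sigma$ tends almost everywhere to the indicator of an interval $[0,x_0]$. As $\sigma\to\infty$, it tends to the constant $\beta$.

The function $H$ is nonincreasing, takes values in $[0,1]$, and is neither constant nor an indicator. So $\int_0^\infty xHe^{-x}\,dx$ lies strictly between its values for these two limits. We can therefore choose $\sigma$ with
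\[
\int_0^\infty x^j(H-H_\sigma)e^{-x}\,dx=0,\qquad j=0,1 .
\]

By (E), $\Phi^{-1}\circ H$ is concave on $[0,t_*)$, and $H=0$ afterwards. Since $\Phi^{-1}\circ H_\sigma$ is affine, the set $\{H\ge H_\sigma\}$ is a nonempty compact interval $[x_1,x_2]$. Thus $(x-x_1)(x-x_2)(H-H_\sigma)\le0$ on $[0,\infty)$, which gives $\int_0^\infty x^2(H-H_\sigma)e^{-x}\,dx\le0$. For $S\sim N(m_\sigma,\sigma^2)$ we obtain
\[
0\le\int_0^\infty\Big(1-2x+\frac{x^2}2\Big)H_\sigma e^{-x}\,dx=\tfrac12E[(2S-S^2)e^{-S}I\{S>0\}].
\]
Finally $P(Q>t_*)=1-\beta=Ee^{-S_+}$, and Lemma~\ref{lem:normal} applies.
\end{proof}

\begin{lemma}\label{lem:mode}
For all positive weights, $P(Q>t_*)\ge e^{-2}$.
\end{lemma}

\begin{proof}
\emph{Identities at the mode.} In this proof, $g$ and $p$ without an argument are evaluated at $t_*$. Put
\[
w_0=-g''(t_*),\qquad w(b)=-(g*e_b)''(t_*)=-\int_0^\infty g''(t_*-x)e_b(x)\,dx .
\]
The function $u=g*e_b$ satisfies $u(t)+bu'(t)=g(t)$. Since $g'(t_*)=0$, this gives $u'(t_*)=bw(b)$ and $b^2w(b)=g-u(t_*)>0$.

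Size-biasing a gamma variable raises its shape by one, so
$tg(t)=\sum_k\gamma_ka_k(g*e_{a_k})(t)$.
Differentiating once and twice at $t_*$ gives the first two identities below:
\begin{equation}\label{eq:ids}
g=\sum_k\gamma_ka_k^2w(a_k),\qquad t_*w_0=\sum_k\gamma_ka_kw(a_k),\qquad p=g-a_1a_2w_0 .
\end{equation}
The third follows from $p(t)=(1+a_1\partial_t)(1+a_2\partial_t)g(t)$. In particular $w_0>0$, so $t_*$ is a smooth function of the weights.

Differentiation of Laplace transforms shows that, for $i=1,2$,
\begin{equation}\label{eq:deriv}
\partial_{a_i}P(Q>t)=\tfrac12(p*e_{a_i})(t),\qquad \partial_{a_i}g(t)=-\tfrac32(g*e_{a_i})'(t).
\end{equation}
Hence $\partial_{a_i}t_*=3w(a_i)/(2w_0)$. Moreover,
\begin{equation}\label{eq:pe}
(p*e_{a_1})(t)=g(t)+a_2g'(t),\qquad (p*e_{a_2})(t)=g(t)+a_1g'(t).
\end{equation}
Therefore $\Theta(a_1,a_2)=P(Q>t_*)$ satisfies
\[
2\,\partial_{a_i}\Theta=g-3p\,w(a_i)/w_0 .
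\]

\emph{Reduction to equal weights.} Fix $a_3,\dots,a_m$ and initial weights $a_1^0\ge a_2^0>0$. Minimize $\Theta$ over the compact triangle $a_2^0\le a_2\le a_1\le a_1^0$. By Lemma~\ref{lem:equal}, it suffices to show that a minimizer has $a_1=a_2$.

Suppose that $a_1>a_2$ at a minimizer. We may decrease $a_1$ or increase $a_2$, so $\partial_{a_1}\Theta\le0\le\partial_{a_2}\Theta$. That is,
\begin{equation}\label{eq:kkt}
3p\,w(a_2)\le gw_0\le3p\,w(a_1).
\end{equation}
In particular $w(a_2)\le w(a_1)$, and \eqref{eq:ids} gives
$g\ge\frac32(a_1^2+a_2^2)w(a_2)\ge3a_1a_2w(a_2)$.
It follows that
\[
3g\,w(a_2)=3p\,w(a_2)+3a_1a_2w(a_2)w_0\le2gw_0 .
\]
So $0<w(a_2)<w_0$.

By \eqref{eq:interval}, the function $\zeta(x)=-g''(t_*-x)-w(a_2)$ is positive on an interval $[0,x_0)$ with $0<x_0\le t_*$, and is nonpositive almost everywhere afterwards. By the definition of $w$, $\int_0^\infty\zeta(x)e^{-x/a_2}\,dx=0$. With $c=1/a_2-1/a_1>0$, we get
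\[
a_1\{w(a_1)-w(a_2)\}=\int_0^\infty\zeta(x)e^{-x/a_2}(e^{cx}-e^{cx_0})\,dx<0 .
\]
This contradicts \eqref{eq:kkt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $a_1>a_2>0$, and move these weights toward each other at unit speed. Let $q$ be the upper $\alpha$-quantile of $Q$. By \eqref{eq:deriv}, \eqref{eq:pe} and the implicit function theorem, its derivative along this path is
\begin{equation}\label{eq:dq}
\dot q=\frac{(a_1-a_2)\,g'(q)}{2p(q)} .
\end{equation}
If $\alpha\le e^{-2}$, Lemma~\ref{lem:mode} gives $q\ge t_*$, so $\dot q\le0$. Thus moving two weights toward each other does not increase the quantile. By continuity, this also holds when the smaller weight starts at zero.

For finite vectors with $\lambda'\prec_w\lambda$, finitely many such moves and permutations take $\lambda$ to a vector that dominates $\lambda'$ coordinatewise (Marshall et al., 2011, 2.B.1 and 5.A.9). This proves the finite case. For infinite sequences, keep the $m$ largest terms of each. Weak majorization is preserved, so the truncation of $Q_{\lambda'}$ exceeds $q_\alpha(\lambda)$ with probability at most $\alpha$. Let $m\to\infty$ and use monotone convergence.

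For sharpness, take $m=2$ and $\alpha>e^{-2}$. At $a_1=a_2=1$ we have $q=\log(1/\alpha)\in(0,2)$ and $g(t)=t^2e^{-t}/2$, so $g'(q)>0$. This persists for nearby weights. By \eqref{eq:dq}, the quantile strictly increases from $(1+\eta,1-\eta)$ to $(1,1)$ when $\eta$ is small.
\end{proof}

Corollary~\ref{cor:avg} follows because $\lambda$ majorizes the eigenvalues of $A$. For its sharpness, average the diagonal matrices with entries $(1+\eta,1-\eta)$ and $(1-\eta,1+\eta)$.

\subsection*{S4. Proofs of Propositions \ref{prop:hom}(a) and \ref{prop:ind}(a)}

For a positive semidefinite matrix $\Sigma$ with eigenvalues $\lambda$, put
$\Lambda_s(\Sigma)=\det(\mathrm{Id}+2s\Sigma)^{-1/2}=Ee^{-sQ_\lambda}$.

\begin{lemma}\label{lem:perm}
Fix $s,c>0$. Let $A,B$ be positive semidefinite $n\times n$ matrices with zero row sums and diagonal entries at most $c$. Let $\varpi$ be a uniform permutation, and put $T=n^{-1}\sum_{i,i'}A_{ii'}B_{\varpi(i)\varpi(i')}$. Then, uniformly in $A$ and $B$,
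\[
Ee^{-sT}=\Lambda_s(n^{-2}A\otimes B)+o(1).
\]
\end{lemma}

\begin{proof}
Let $(Y_{ij})$ be a centered Gaussian array, independent of $\varpi$, with $EY_{ij}Y_{i'j'}=A_{ii'}B_{jj'}$. Its row and column sums vanish almost surely. Given $\varpi$, the sum $L=n^{-1/2}\sum_iY_{i\varpi(i)}$ is $N(0,T)$. Hence $Ee^{-sT}=E\cos(\sqrt{2s}\,L)$.

Given the array, $L$ has mean zero and variance $\tau^2=\{n(n-1)\}^{-1}\sum Y_{ij}^2$. Put $m_3=n^{-2}\sum|Y_{ij}|^3$. For $n\ge3$ and $\tau>0$, the combinatorial central limit theorem of Goldstein (2007) bounds the $1$-Wasserstein distance between $L/\tau$ and $N(0,1)$ by $C_0n^{-1/2}m_3\tau^{-3}$, with $C_0$ absolute. The distance between $L$ and $N(0,\tau^2)$ is therefore at most
\[
\min\{2\tau,\ C_0n^{-1/2}m_3\tau^{-2}\}\le(4C_0m_3)^{1/3}n^{-1/6}.
\]
Since $Em_3$ is bounded, $Ee^{-sT}=Ee^{-s\tau^2}+O(n^{-1/6})$. Finally, $(n-1)\tau^2/n$ is a Gaussian quadratic form with the eigenvalues of $n^{-2}A\otimes B$, and its mean is at most $c^2$.
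\end{proof}

The matrix \eqref{eq:A} satisfies the assumptions of the lemma with $c=1$. Permuting the marked observations permutes its rows and columns in the same way. Under either null hypothesis, we may therefore insert independent uniform permutations and condition on the matrices. All error terms below are uniform in these matrices.

\medskip\noindent
\emph{Step 1: Gaussian approximation for homogeneity.}
Put $B_{ii'}=\sum_k(n/n_k)I\{i,i'\in I_k\}-1$. Then $B/n$ is a projection of rank $K-1$, $B$ has zero row sums, and $B_{ii}\le1/p$. Also $T_n^H=n^{-1}\sum A_{ii'}B_{ii'}$. Lemma~\ref{lem:perm} gives
\[
Ee^{-sT_n^H}=\Lambda_s(\Sigma_n)+o(1),\qquad \Sigma_n=(A/n)\otimes \mathrm{Id}_{K-1}.
\]

\medskip\noindent
\emph{Step 2: Gaussian approximation for independence.}
We claim that the same formula holds for $T_n^I$, with
\[
\Sigma_n=\bigoplus_{|J|\ge2}\ \bigotimes_{k\in J}(A^{(k)}/n).
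\]
Let $\varpi_k$ permute coordinate $k$. Put $u_i^{(l)}=(1,h_i^{(l)})$ and $V^{(k)}_i=\bigotimes_{l<k}u^{(l)}_{\varpi_l(i)}$. Telescoping the product in $T_n^I$ gives
\[
T_n^I=\sum_{k=2}^KT_k,\qquad
T_k=\frac1n\sum_{i,i'}\langle V^{(k)}_i,V^{(k)}_{i'}\rangle A^{(k)}_{\varpi_k(i)\varpi_k(i')}\ge0 .
\]
The vectors $V_i^{(k)}$ are bounded. They can be centered at their mean without changing $T_k$, because $A^{(k)}$ has zero row sums. Let $\hat\Gamma_k$ be their empirical covariance matrix. Lemma~\ref{lem:perm} gives
\[
E(e^{-sT_k}\mid\varpi_1,\dots,\varpi_{k-1})=\Lambda_s(\hat\Gamma_k\otimes A^{(k)}/n)+o(1).
\]

For any uniformly bounded Euclidean vectors $y_i^{(l)}$ with means $\bar y^{(l)}$,
\[
E\Big\|\frac1n\sum_i\bigotimes_{l<k}y^{(l)}_{\varpi_l(i)}-\bigotimes_{l<k}\bar y^{(l)}\Big\|^2=O(1/n).
\]
Indeed, the permutations are independent, and $E\langle y^{(l)}_{\varpi_l(i)},y^{(l)}_{\varpi_l(i')}\rangle=\|\bar y^{(l)}\|^2+O(1/n)$ for $i\ne i'$. Apply this with $y=u$, $y=uu^\top$ and $y=\|u\|^2$. Up to errors $O_P(n^{-1/2})$ in Frobenius norm and in trace, $\hat\Gamma_k$ then equals a deterministic matrix $\Gamma_k$. Since $\sum_ih_i^{(l)}=0$, the nonzero eigenvalues of $\Gamma_k$ are those of
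\[
\bigoplus_{\emptyset\ne J\subset\{1,\dots,k-1\}}\ \bigotimes_{l\in J}(A^{(l)}/n).
\]

The function $\log\det(\mathrm{Id}+2s\Sigma)-2s\operatorname{tr}\Sigma$ has gradient of Frobenius norm at most $4s^2\|\Sigma\|_F$ on positive semidefinite matrices. We may thus replace $\hat\Gamma_k$ by $\Gamma_k$ with an error $o_P(1)$. Taking conditional expectations for $k=K,K-1,\dots,2$ proves the claim.

\medskip\noindent
\emph{Step 3: Majorization.}
The matrix $A/n$ is an average, over the columns of $C$, of permutation conjugates of the fixed matrix
\[
n^{-2}\sum_{c=1}^n\Big(I\{a\le c\}-\frac cn\Big)\Big(I\{b\le c\}-\frac cn\Big),\qquad 1\le a,b\le n .
\]
Its nonzero eigenvalues are those of $n^{-2}(\min(c,c')-cc'/n)_{1\le c,c'<n}$. This is $n^{-2}$ times the inverse of the discrete Dirichlet Laplacian. The eigenvalues are therefore
\[
\{2n\sin(\pi l/2n)\}^{-2},\qquad 1\le l<n .
\]
They are bounded by $(2l)^{-2}$, so they converge in $\ell^1$ to $(\pi l)^{-2}$.

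For both tests, $\Sigma_n$ is consequently an average of orthogonal conjugates of one matrix, whose eigenvalues $\beta_n$ converge in $\ell^1$ to $\beta=\beta^H$ or $\beta^I$. By Ky Fan's principle, the eigenvalues $\lambda_n$ of $\Sigma_n$ satisfy $\lambda_n\prec_w\beta_n$.

\medskip\noindent
\emph{Step 4: Conclusion.}
Take any sequence of sample sizes tending to infinity, and of matrices, along which the conditional rejection probability converges. The variables $Q_{\lambda_n}$ have bounded means, so a subsequence converges in law to some $Q_\infty$. By Steps 1 and 2 and the continuity theorem for Laplace transforms, the statistic has the same limit.

Let $\alpha<\alpha'\le e^{-2}$. The distribution function of $Q_\beta$ is continuous and strictly increasing on $(0,\infty)$. Theorem~\ref{thm:tail} therefore gives
\[
q_{\alpha'}(\lambda_n)\le q_{\alpha'}(\beta_n)\longrightarrow q_{\alpha'}(\beta)<q_\alpha(\beta).
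\]
Choose $t$ strictly between the last two numbers. By the portmanteau theorem, the limiting rejection probability is at most $P(Q_\infty\ge q_\alpha(\beta))\le P(Q_\infty>t)\le\alpha'$. Let $\alpha'\downarrow\alpha$. \qed

\subsection*{S5. Proofs of Propositions \ref{prop:hom}(b) and \ref{prop:ind}(b)}

The next lemma is a sample version of the inversion formula.

\begin{lemma}\label{lem:approx}
Let $0<\delta<1$. Suppose that $N\ge1$ sets of diameter at most $\delta$ contain all but at most $2\delta n$ of the observations. For each $f\in\mathcal L$, there are numbers $y_i\in[-1/2,1/2]$, with mean $\bar y$, and a vector $\theta\in\mathbb R^{n^2}$ such that
\[
\frac1n\sum_i|f(X_i)-y_i|\le5\delta,\qquad y_i-\bar y=\langle\theta,h_i\rangle,\qquad\|\theta\|^2\le\frac{N^3}{4\delta^4}.
\]
\end{lemma}

\begin{proof}
Put $m=\lceil\delta n/N\rceil$ and $L=\lceil\delta m\rceil$. Each row of $R$ is a permutation, so
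\[
y_i^0=\frac1m\sum_jf(X_j)I\{R_{ij}\le m\}
\]
is an average of $f$ over $m$ nearest neighbors of $X_i$. If $X_i$ lies in a set containing at least $m$ observations, then $|y_i^0-f(X_i)|\le\delta$. At most $N(m-1)+2\delta n\le3\delta n$ indices fail this condition. Hence $n^{-1}\sum_i|y_i^0-f(X_i)|\le4\delta$.

Let $c_j$ be the number of $i$ with $R_{ij}\le m$. Then $R_{ij}\le m$ if and only if $C_{ij}\le c_j$. Define
\[
y_i=\frac1{mL}\sum_j\sum_{l=0}^{L-1}f(X_j)\,I\{C_{ij}\le c_j-l\}.
\]
The weights are nonnegative and sum to at most one, so $|y_i|\le1/2$. Lowering $c_j$ by $l$ changes at most $l$ indicators in column $j$. Thus $n^{-1}\sum_i|y_i-y_i^0|\le(L-1)/(4m)\le\delta$.

Finally, take $\theta_{j,c}=nf(X_j)/(mL)$ when $c_j-L<c\le c_j$, and $\theta_{j,c}=0$ otherwise. Then $y_i-\bar y=\langle\theta,h_i\rangle$, and $\|\theta\|^2\le n^3/(4m^2L)\le N^3/(4\delta^4)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hom}(b)]
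Choose $f\in\mathcal L$ with $\int f\,d(\mu_k-\mu_l)>\Delta$, and pool the sets that define $N_{\mu_1}(\delta),\dots,N_{\mu_K}(\delta)$. A bar with a subscript denotes a group mean. By Hoeffding's inequality, the assumption of Lemma~\ref{lem:approx} fails with probability at most $e^{-2n\delta^2}$. Likewise,
\[
P(\bar f_k-\bar f_l<\Delta/2)\le e^{-np\Delta^2/4}\le e^{-2n\delta^2}.
\]
Outside these two events, $\bar y_k-\bar y_l\ge\Delta/2-5\delta/p=\Delta/4$. Since $T_n^H=\sum_mn_m\|\bar h_m\|^2$,
\[
\frac{\Delta^2}{16}\le\|\theta\|^2\,\|\bar h_k-\bar h_l\|^2\le\frac{N^3}{4\delta^4}\cdot\frac{2T_n^H}{pn}.
\]
Hence $T_n^H\ge np\delta^4\Delta^2/(8N^3)\ge n\delta^6/N^3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ind}(b)]
If all the centered product moments in the statement vanish, then $E\prod_kf_k(X^{(k)})=\prod_kEf_k(X^{(k)})$ for all bounded Lipschitz $f_k$. This implies mutual independence, which proves the first assertion.

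Fix $J$, $f_k$ and $\Delta$ as in the statement. By Hoeffding's inequality, the following hold with probability at least $1-(3K+1)e^{-2n\delta^2}$:
\begin{itemize}
\item Lemma~\ref{lem:approx} applies to each coordinate $k\in J$, with $N=N_{\mu_k}(\delta)$;
\item the sample mean of each $f_k$ is within $\delta$ of its expectation;
\item the sample mean of $\prod_{k\in J}(f_k-Ef_k)$ has absolute value at least $\Delta-2\delta$.
\end{itemize}
Replace the factors $f_k-Ef_k$ one at a time by the values $y_i^{(k)}-\bar y^{(k)}$ from the lemma. All factors are bounded by one, and each replacement changes the sample mean by at most $11\delta$. Therefore
\[
\delta\le\Delta-(11K+2)\delta\le\Big|\frac1n\sum_i\prod_{k\in J}\langle\theta^{(k)},h_i^{(k)}\rangle\Big|
\le\Big(\frac{T_n^I}n\Big)^{1/2}\prod_{k\in J}\|\theta^{(k)}\| .
\]
The bound on $\|\theta^{(k)}\|$ completes the proof.
\end{proof}

\section*{References}
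\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bakirov, N. K. (1995). Comparison theorems for distribution functions of quadratic forms of Gaussian vectors. \emph{Theory Probab. Appl.} 40, 340--348.

Blum, J. R., J. Kiefer, and M. Rosenblatt (1961). Distribution free tests of independence based on the sample distribution function. \emph{Ann. Math. Statist.} 32, 485--498.

Bock, M. E., P. Diaconis, F. W. Huffer, and M. D. Perlman (1987). Inequalities for linear combinations of gamma random variables. \emph{Canad. J. Statist.} 15, 387--395.

Chen, Y. and P. Dubey (2024). DiPMInd: Distance profile based mutual independence testing for random objects. arXiv:2412.06766.

Christensen, J. P. R. (1970). On some measures analogous to Haar measure. \emph{Math. Scand.} 26, 103--106.

Davies, R. O. (1971). Measures not approximable or not specifiable by means of balls. \emph{Mathematika} 18, 157--160.

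Deheuvels, P. (1981). An asymptotic decomposition for multivariate distribution-free tests of independence. \emph{J. Multivariate Anal.} 11, 102--113.

Dubey, P., Y. Chen, and H.-G. M\"uller (2024). Metric statistics: Exploration and inference for random objects with distance profiles. \emph{Ann. Statist.} 52, 757--792.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.

Goldstein, L. (2007). $L^1$ bounds in normal approximation. \emph{Ann. Probab.} 35, 1888--1930.

Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.

Heller, R. and Y. Heller (2016). Multivariate tests of association based on univariate tests. \emph{Advances in Neural Information Processing Systems} 29.

Kiefer, J. (1959). $K$-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v.~Mises tests. \emph{Ann. Math. Statist.} 30, 420--447.

Kwa\'snicki, M. (2020). A new class of bell-shaped functions. \emph{Trans. Amer. Math. Soc.} 373, 2255--2280.

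Liu, H., X. Wang, J. Zhu, and H. Zhang (2022). Quantiles, ranks and signs in metric spaces. arXiv:2209.04090.

Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41, 3284--3305.

Marshall, A. W., I. Olkin, and B. C. Arnold (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.

Radovanovi\'c, M., A. Nanopoulos, and M. Ivanovi\'c (2010). Hubs in space: Popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.} 11, 2487--2531.

Roosta-Khorasani, F. and G. J. Sz\'ekely (2015). Schur properties of convolutions of gamma random variables. \emph{Metrika} 78, 997--1014.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.

Sz\'ekely, G. J. and N. K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126, 184--202.

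van Delft, A. (2026). Geometric and measure-theoretic characterizations of the measure-determining property of balls in metric spaces. arXiv:2610.25698.

Wang, X., J. Zhu, W. Pan, J. Zhu, and H. Zhang (2024). Nonparametric statistical inference via metric distribution function in metric spaces. \emph{J. Amer. Statist. Assoc.} 119, 2772--2784. arXiv:2107.07317.

Yu, Y. (2017). On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables. \emph{Ann. Appl. Probab.} 27, 3893--3910.

\endgroup
\end{document}
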